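# How Large Must an Experiment Be to Detect Idiosyncratic Treatment Effect Heterogeneity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for idiosyncratic treatment effect heterogeneity must cope with unknown average effects. This paper determines what that nuisance parameter costs. Outcomes are bounded and otherwise arbitrary. The task is to detect that a share $\varepsilon$ of the population has effects more than $h$ away from any common value. Without covariates, I find the optimal sample size up to a constant. The unknown average effect costs nothing for vector outcomes. For scalar outcomes it costs the square root of a logarithm, and only in an intermediate range of $\varepsilon$. With $K$ covariate strata, I find the optimal sample size up to logarithms whenever the parameters are polynomially related. Evidence can be pooled across strata as efficiently as if the average effects were known, until the stratum size reaches the floor $\min\{h^{-4/7}\varepsilon^{-8/7}+h^{-1/2}\varepsilon^{-2},\,h^{-2}\}$. Below that floor, no polynomial number of strata suffices.

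## 1 Introduction

Evaluations of social programs often ask whether treatment effects vary among people who share the same recorded characteristics (Heckman, Smith and Clements, 1997). If they do not, the treated and control outcome distributions within each covariate cell differ only by a shift. The shift is unknown, and much of the work on testing this hypothesis concerns how to remove it.

This paper asks how much information the unknown shifts destroy, whichever test is used. I measure heterogeneity by the smallest share of people, compatible with the two outcome distributions, whose effect lies more than $h$ from a common value. I then find the sample size needed to detect a share $\varepsilon$. For a scalar outcome in $[0,1]$, write $N=1/h$.

Without covariates, the answer is of order
$$
\frac{N^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{N\log(2+N^3\varepsilon^4)}}{\varepsilon^2}.
$$
A researcher who knows the shift needs the same number without the logarithm. The first term has no logarithm, although very many shifts may be plausible when it dominates. The reason is that shifts which are hard to rule out can be used to augment the data.

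With $K$ strata, the number of units needed per stratum is, up to logarithms,
$$
\frac{N^{2/3}}{K^{1/3}\varepsilon^{4/3}}+\frac{N^{1/2}}{K^{1/2}\varepsilon^2}
+\min\left\{\frac{N^{4/7}}{\varepsilon^{8/7}}+\frac{N^{1/2}}{\varepsilon^2},\ N^2\right\}.
$$
The first two terms are the cost when the shifts are known. The last is the cost of aligning the two arms, and it does not fall with $K$.

The starting point is Ramirez-Cuellar (2023), who removes the shift by comparing the moduli of the two characteristic functions, and who compares regression residuals when there are covariates. As that paper notes, equal moduli do not imply a shift. Henze, Klar and Zhu (2005) estimate the shift, and Chung and Olivares (2021) remove it with a martingale transformation. Ding, Feller and Miratrix (2016) maximize a randomization $p$-value over a confidence set, following Berger and Boos (1994). Giacofci, Meynaoui and Podgorny (2026) build kernel tests that are invariant under a group. To my knowledge, this literature contains no matching bounds on sample size.

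The closest minimax result is Collier (2012), on shifted curves in Gaussian white noise. His upper and lower bounds differ by a logarithm, which he suggests may be the price of the shift. In the two-sample problem studied here, that price turns out to be real, but only within a window.

With known shifts, the problem is a form of closeness testing (Batu et al., 2013; Chan et al., 2014). One could run the optimal high-confidence test of Diakonikolas et al. (2021) over a net of possible shifts. This loses logarithmic factors when $K=1$, and gives no reduction in stratum size as $K$ grows. The results below show that neither this upper bound nor the known-shift lower bound is tight in general.

Several tools are borrowed. Weighting by a pilot sample is the flattening idea of Diakonikolas and Kane (2016). Pairwise elimination follows the tournaments in Devroye and Lugosi (2001). Comparing location-free summaries of separate subsamples goes back to Moses (1963). The lower bounds use random signs (Ingster and Suslina, 2003; Paninski, 2008) and priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999). The new steps are the augmentation by surviving shifts, the alignment result in Lemma 3.3, and the constructions showing that alignment cannot be avoided.

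Section 2 gives the setup. Section 3 states the results and describes the tests. Section 4 concludes. The Appendix contains the proofs.

## 2 Setup

A discrete covariate divides the population into $K$ equally weighted strata. The case $K=1$ has no covariates. Potential outcomes $Y(0)$ and $Y(1)$ take values in $[0,1]^p$, and $|\cdot|$ is the maximum norm.

**Assumption 2.1 (Random assignment).** In each stratum, $n$ units are treated and $n$ are controls, independently of their potential outcomes.

**Assumption 2.2 (Random sampling).** Units are independent draws from their strata.

Let $P_{ds}$ be the law of $Y(d)$ in stratum $s$. These laws may be discrete, continuous or mixed. Write $P-\tau$ for the law of $Y-\tau$ when $Y\sim P$. The data are compatible with an effect that is constant within strata exactly when
$$
H_0:\quad P_{0s}=P_{1s}-\tau_s\ \text{ for some }\tau_1,\dots,\tau_K .
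$$

To measure departures from $H_0$, define
$$
d_h(P,P')=\inf\Pr(|Y-Y'|>h),\qquad 
\mathcal V_h(P_0,P_1)=\inf_\tau d_h(P_0,P_1-\tau),
$$
where the first infimum is over couplings of $P$ and $P'$. Thus $\mathcal V_h$ is the sharp lower bound on the share of people whose effect is more than $h$ from a common value. The alternative is
$$
H_1:\quad \frac1K\sum_{s=1}^K\mathcal V_h(P_{0s},P_{1s})\ge\varepsilon .
$$

Gluing couplings gives $d_{h+h'}(P,P'')\le d_h(P,P')+d_{h'}(P',P'')$. Mixing couplings shows that $d_h$ is convex. For laws on a lattice of spacing $3h$, $\mathcal V_h$ is the smallest total variation distance over lattice shifts. All lower bounds below use such laws, so they also cover count outcomes.

Let $n^*$ be the least $n$ for which some test rejects with probability at most $0.05$ throughout $H_0$ and at least $0.9$ throughout $H_1$. Let $n^\circ$ be the same quantity when the shifts under $H_0$ are known to be zero. The ratio $n^*/n^\circ$ is the price of the nuisance parameter.

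Throughout, $N=h^{-p}$. The letters $c$ and $C$ denote positive constants that depend only on $p$, and on $\kappa$ in Theorem 3.2. The symbol $\asymp$ means equality up to such constants.

## 3 Optimal tests for idiosyncratic treatment effect heterogeneity

### 3.1 A quadratic statistic

Both tests use the following statistic within a stratum. Multiply outcomes by $L=\lceil 10/h\rceil$, so that the tolerance becomes at least $10$. Fix an integer $m$. A *batch* is a Poisson$(m)$ number of unused observations from one arm. A test that runs out of observations does not reject.

Let $\phi(y)=\prod_{i\le p}(1-|y_i|)_+$. A batch from arm $d$ gives the histogram
$$
H_d(\tau)=\Big(\sum_i\phi(Y_i-\tau-x)\Big)_{x\in\mathbb Z^p},
$$
with mean $\nu^d(\tau)$. Put $\mu=\nu^0(0)$. From one control batch, form the weights
$$
w_x=\max(1,m/N)+\sum_i e^{-|Y_i-x|}. \tag{1}
$$
Let $\langle u,v\rangle=\sum_xu_xv_x/w_x$, with norm $\|\cdot\|$. From four fresh batches, compute
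$$
T_d(\tau)=\big\langle H_0(0)-H_d(\tau),\ H_0'(0)-H_d'(\tau)\big\rangle .
$$
Given the weights, its mean is $S_d(\tau)=\|\mu-\nu^d(\tau)\|^2$.

### 3.2 The no-covariates case

**Theorem 3.1.** *Let $K=1$, $h\le1/3$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a universal constant. Put $\Lambda=\log(2+N^3\varepsilon^4)$ if $p=1$, and $\Lambda=1$ if $p\ge2$. Then*
$$
n^*\asymp\frac{N^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{N\Lambda}}{\varepsilon^2},
\qquad
n^\circ\asymp\frac{N^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt N}{\varepsilon^2}.
$$

*Proof.* See Appendix A.2.

The price is therefore unbounded exactly when $p=1$ and
$$
N^{-3/4}\ll\varepsilon\ll N^{-1/4}(\log N)^{3/4}.
$$

The optimal test works on cubes of candidate shifts. In a *round*, it computes $T_1(\cdot)$ and 99 independent copies of the placebo statistic $T_0(0)$. It discards every cube on which $T_1$ everywhere exceeds the largest placebo. The steps are as follows.

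1. Compute the difference in means from $m$ observations per arm. Cover the box of radius $10\sqrt p\,L/\sqrt m$ around it by grid cubes of side $\ell=\min(1,L/\sqrt m)$.
2. Run a round with the weights (1). Let $M$ cubes survive.
3. Choose $M'=\min(M,\lceil N/m\rceil)$ of the survivors, with centers $c_Q$. From one fresh treated batch, form
$$
w_x'=w_x+\sum_{Q\text{ chosen}}\ \sum_ie^{-|Y_i-c_Q-x|}.
$$
4. Run a round on the survivors with weights $w'$. Reject $H_0$ if no cube remains.

This test has level at most $0.03$ at every sample size. Step 3 is what removes the logarithm from the first term. Each surviving shift makes the treated sample resemble the control sample, so one batch serves as $M'$ pilot samples. The resulting fall in variance pays for having $M$ cubes to discard.

### 3.3 The covariates case

Let $p=1$ and $\lambda=\log N$. Define
$$
\bar n=\frac{N^{2/3}}{K^{1/3}\varepsilon^{4/3}}+\frac{N^{1/2}}{K^{1/2}\varepsilon^2},
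\qquad
F=\min\left\{\frac{N^{4/7}}{\varepsilon^{8/7}}+\frac{N^{1/2}}{\varepsilon^2},\ N^2\right\}.
$$

**Theorem 3.2.** *Fix $\kappa>1$. For all large $N$, all $K\le N^\kappa$ and all $\varepsilon\in[N^{-\kappa},N^{-1/\kappa}]$,*
$$
\lambda^{-C}(\bar n+F)\le n^*\le\lambda^{C}(\bar n+F).
$$
*The same bounds hold for $n^\circ$ with $1$ in place of $F$.*

*Proof.* See Appendices A.4 and A.5.

The floor has three regimes.

| Share to be detected | Order of $F$ |
|---|---|
| $\varepsilon\ge N^{-1/12}$ | $N^{4/7}\varepsilon^{-8/7}$ |
| $N^{-3/4}\le\varepsilon\le N^{-1/12}$ | $N^{1/2}\varepsilon^{-2}$ |
| $\varepsilon\le N^{-3/4}$ | $N^2$ |

In particular, for $N^{-3/4}\le\varepsilon\le N^{-1/4}$, each stratum must be nearly large enough to be tested alone. The price of the nuisance parameter is then $\sqrt K$, up to logarithms.

The exponent $4/7$ comes from the next lemma. It shows that telling a distribution from its own translate can be easier than telling it from an arbitrary distribution.

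**Lemma 3.3.** *Let $\nu$ be a measure of mass $m$ on $\mathbb Z$, and let $\nu_x^+=\nu_{x-1}$. Suppose both are supported on a known interval of at most $CN$ integers, and*
$$
\sum_x|\nu_x-\nu_x^+|\ge m\varepsilon/2,\qquad
\lambda^{10}\big(N^{4/7}\varepsilon^{-8/7}+N^{1/2}\varepsilon^{-2}\big)\le m\le N^C .
$$
*From two independent Poisson samples with intensity $\nu$, one can compute a list of at most $CN$ sets. With probability $1-o(1)$, some listed set $A$ satisfies*
$$
\big|\sqrt{\nu(A)}-\sqrt{\nu^+(A)}\big|\ge c\lambda^2 .
$$

*Proof.* See Appendix A.3.

The lemma gives a *duel* between two candidate shifts $\tau<\tau'$ for arm $d$, whenever $t=\tau'-\tau>1$. Cut the line into bins of width $t/\lceil t\rceil$ and keep those that meet $[-5L,5L]$. Renumber them one residue class modulo $\lceil t\rceil$ at a time, from left to right within each class. Inside the window, adding $t$ now raises the bin number by one.

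Apply the construction of Lemma 3.3 to two batches of $Y(d)-\tau'$, ignoring points outside the bins. For each listed set, use fresh batches to count the values of $Y(0)$, $Y(d)-\tau$ and $Y(d)-\tau'$ that fall in it. A candidate loses if, for some set, the square roots of its count and of the control count differ by more than $2\lambda$.

The test first adds independent uniform $[0,1]$ noise to every rescaled outcome and forms the weights (1) in each stratum. Let $\mathcal G=(100Kn)^{-1}\mathbb Z$ and $r=(L+1)\lambda/\sqrt m$. An *alignment* of arm $d$ has three steps.

1. Take as candidates the points of $\mathcal G$ within $r$ of the difference in means between $m$ fresh observations from arm $d$ and $m$ fresh controls.
2. Discard $\tau$ if the median of $\lceil\lambda^2\rceil$ copies of $T_d(\tau)$ exceeds $\bar S/2$, where $\bar S=\lambda^3\sqrt{m\wedge N}$.
3. Discard $\tau$ if it loses any of $\lceil\lambda^2\rceil$ independent duels against any $\tau'\in\mathcal G$ with $1<|\tau-\tau'|\le4r$. Return the smallest remaining candidate $\hat\tau_d$.

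Different candidates share batches, so an alignment uses $O(\lambda^2)$ of them.

In stratum $s$, align both arms and form $U_s=H_0(\hat\tau_0)-H_1(\hat\tau_1)$ from fresh batches. Repeat this independently, with the same weights, to obtain $U_s'$. Reject $H_0$ if some alignment leaves no candidate, or if
$$
\sum_s\langle U_s,U_s'\rangle>\lambda\sqrt K\,\bar S. \tag{2}
$$
Aligning the controls against themselves gives both arms the same distribution of alignment errors under $H_0$. No bias then accumulates across strata.

## 4 Conclusion

A single unknown average effect costs little and often nothing. One unknown effect per stratum can cost a power of the number of strata, because the arms must be aligned before evidence can be pooled.

Theorem 3.2 leaves the logarithmic factors open. It covers scalar outcomes, equal strata and polynomially related parameters. The tests are designed to attain the rates, and their constants have not been tuned for practice.

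## Appendix A: Proofs

### A.1 Auxiliary lemmas

Call weights *regular* if $w_x\ge1$ and $w_x\le e^{|x-x'|}w_{x'}$ for all $x,x'$. Both $w$ and $w'$ are regular. Define
$$
V=\sum_x\mu_x^2/w_x^2,\qquad R=1+\max_x\mu_x/w_x .
$$

**Lemma A.1.**

*(a) If $\Pi$ is Poisson with mean $\theta$, then $\mathbb E[\theta/(1+\Pi)]^j\le j!$ for every integer $j\ge1$.*

*(b) The weights (1) satisfy $\mathbb EV\le C(m\wedge N)$ and $\Pr(R>1+u)\le CNe^{-cu}$.*

*(c) Suppose $\sum_x\{w_x-\max(1,m/N)\}\le C(m\vee N)$. Let $P$ and $P'$ each be supported on a cube of side $CL$, with expected histograms $\nu$ and $\nu'$. Then*
$$
\|\nu-\nu'\|^2\ge c\,m^2d_2(P,P')^2/(m\vee N).
$$

*Proof.* (a) We have $(1+\Pi)^j\ge(\Pi+1)\cdots(\Pi+j)/j!$. The mean of $\theta^j/\{(\Pi+1)\cdots(\Pi+j)\}$ is $\Pr(\Pi\ge j)\le1$.

(b) We have $w_x\ge1+\Pi_x/e$, where $\Pi_x$ is Poisson with mean at least $\mu_x$. By (a), $\mathbb E(\mu_x/w_x)^2\le C\min(1,\mu_x^2)$ and $\mathbb Ee^{c\mu_x/w_x}\le2$. Sum over the at most $CN$ sites with $\mu_x>0$.

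(c) Rounding $y$ to $x$ with probability $\phi(y-x)$ moves it by at most one. Hence $\sum_x|\nu_x-\nu_x'|\ge2m\,d_2(P,P')$. The weights sum to at most $C(m\vee N)$ on the supports, so Cauchy–Schwarz gives the claim. ∎

**Lemma A.2.** *Fix regular weights. Let $U$ and $U'$ each be a difference of two histograms at fixed shifts, using four independent batches in all. If each expected histogram is within distance $\sqrt S$ of $\mu$, then*
$$
\operatorname{Var}\langle U,U'\rangle\le C(V+RS+S^{3/2}).
$$

*Proof.* Write $U=\delta+\xi$ and $U'=\delta'+\xi'$ with $\xi,\xi'$ centered. Let $\rho_x$ be the expected number of shifted observations, from the four batches, within distance one of $x$. It is at most the sum of the expected histograms over the sites within distance one of $x$. Regularity gives
$$
\sum_x\rho_x^2/w_x^2\le C(V+S),\qquad \max_x\rho_x/w_x\le C(R+\sqrt S). \tag{3}
$$
Each $\xi_x$ is a centered Poisson sum with jumps at most one and variance at most $\rho_x$. Sites in the same residue class modulo 3 give independent variables. Therefore
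$$
\mathbb E\langle\xi,\xi'\rangle^2\le C\sum_x\rho_x^2/w_x^2,\qquad 
\mathbb E\langle\delta,\xi'\rangle^2\le C\|\delta\|^2\max_x\rho_x/w_x .
$$
The term $\langle\delta',\xi\rangle$ is bounded in the same way, and $\|\delta\|^2,\|\delta'\|^2\le4S$. ∎

**Lemma A.3.** *Fix regular weights and $M\le CN$ cubes of side $\ell$. Put $S_Q=\min_QS_1$. There is a constant $C_1$ such that, if every cube satisfies*
$$
S_Q\ge C_1\big(\sqrt{V\log(2M)}+N^{1/4}+R^2\big),
$$
*then one round discards all of them with probability at least $0.99$.*

*Proof.* Let $k=32p+\log(2M)$, and let $\|\cdot\|_k$ be the $k$th moment norm. I use two standard inequalities. For independent centered variables, Rosenthal's inequality in the form of Pinelis (1994) states that
$$
\Big\|\sum\zeta_x\Big\|_k\le C\sqrt k\Big(\sum\mathbb E\zeta_x^2\Big)^{1/2}+Ck\Big(\sum\mathbb E|\zeta_x|^k\Big)^{1/k}.
$$
For a Lipschitz random function $G$ on a cube of side $a$, Morrey's inequality and Fubini's theorem give, uniformly in $k\ge2p$,
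$$
\big\|\sup|G|\big\|_k\le C\operatorname*{ess\,sup}_\tau\big(\|G(\tau)\|_k+a\|\nabla G(\tau)\|_k\big). \tag{4}
$$

Fix $Q$. In the notation of Lemma A.2, with $\delta=\mu-\nu^1(\tau)$,
$$
T_1-S_1=\langle\xi,\xi'\rangle+\langle\delta,\xi+\xi'\rangle .
$$
Every $\tau\in Q$ is within one of the minimizer of $S_1$. Summing over sites within distance two therefore shows that (3) holds throughout $Q$ with $S=S_Q$. Since $R\le\sqrt{S_Q}$, Bernstein's inequality gives
$$
\|\xi_x\|_k\le Ck\sqrt{1+\rho_x}\le Ck\sqrt{w_x}\,S_Q^{1/4}.
$$
At most $CN$ sites contribute. Rosenthal's inequality within residue classes yields, for every fixed vector $v$,
$$
\|\langle\xi,\xi'\rangle\|_k\le C\big(\sqrt{kV}+k^3N^{1/k}S_Q^{1/2}\big),\qquad
\|\langle v,\xi\rangle\|_k\le Ck^2S_Q^{1/4}\|v\|. \tag{5}
$$
The partial derivatives of $\phi$ are bounded by one and have the same support. So (5) also holds, for almost every $\tau$, when $\xi$ is replaced by a partial derivative. By (4), the first bound in (5) holds for the supremum over $Q$.

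For the linear term take $v=\delta/\|\delta\|$. Since $\|\partial_i\delta\|^2\le\sum_x\rho_x^2/w_x\le Cm\sqrt{S_Q}$, we have $\|\partial_iv\|\le C\sqrt m$. Divide $Q$ into $L^p\le CN$ cubes of side $\ell/L\le m^{-1/2}$ and apply (4) to each. Taking the maximum over them costs a factor $CN^{1/k}$. Altogether,
$$
\Big\|\sup_Q|T_1/S_1-1|\Big\|_k\le C\big(\sqrt{kV}/S_Q+k^3N^{1/k}S_Q^{-1/4}\big).
$$
Since $32\le k\le C\log N$, this is at most $1/(2e)$ when $C_1$ is large. By Markov's inequality, $T_1\ge S_1/2$ on all cubes, except with probability $Me^{-k}$. By Lemma A.2, all placebos are at most $C\sqrt V$ with probability $0.999$. ∎

**Lemma A.4.** *Let $h\le1/3$, $\varepsilon\le\varepsilon_0$ and $n\ge\log K$. If $n\ge n^\circ$, then*
$$
n\ge c\big(K^{-1/3}N^{2/3}\varepsilon^{-4/3}+K^{-1/2}N^{1/2}\varepsilon^{-2}\big).
$$

*Proof.* This adapts the usual construction for closeness testing. Take a lattice of spacing $3h$, with one anchor site and $N_1\asymp N$ other sites. I specify Poisson intensities. The outcome laws are their normalizations.

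Give the anchor intensity $100n$ in both arms. Every Poisson sample then contains at least $n$ points, except with probability $2Ke^{-50n}$, so the test can be applied to it.

Put $\theta=n/N_1$ and $\eta=800\varepsilon\le1/2$. Treat the other sites independently, in every stratum. If $\theta\le0.01$, make a site *heavy* with probability $\theta$, with intensity one in both arms. At each remaining site draw a random sign $\xi$. Its control intensity is $\theta(1+\eta\xi)$. Its treated intensity is the same under the null, and is $\theta(1-\eta\xi)$ under the alternative.

With probability at least $0.95$, a stratum has at most $20n$ heavy sites. The anchor then has probability above $0.8$ in both arms. Considering $|\tau|>h$ and $|\tau|\le h$ separately gives $\mathcal V_h\ge\min(0.6,\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the arms. Under the alternative, the ratio of the two total masses is within $\eta/50$ of one, and at least $0.8N_1$ sites are not heavy. Hence $\mathrm{TV}\ge\eta/400=2\varepsilon$. By Markov's inequality, $H_1$ holds with probability at least $0.9$.

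Let $u$ and $v$ be the half-sum and half-difference of the Poisson mass functions with means $\theta(1\pm\eta)$. At a site that is not heavy, the two counts have law $u\otimes u\pm v\otimes v$. We have $\sum v^2/u\le C\theta\eta^2$. If $\theta\le0.01$, we also have $\sum v^2/\mathrm{Poi}_1\le C\theta^2\eta^2$, and both site laws dominate $\theta\,\mathrm{Poi}_1\otimes\mathrm{Poi}_1$. The squared Hellinger distance per site is thus at most $C\theta^2\eta^4\min(1,\theta)$. A successful test requires $KN\theta^2\eta^4\min(1,\theta)\ge c$, which is the claim. ∎

### A.2 Proof of Theorem 3.1

**Known shift.** Lemma A.4 gives the lower bound on $n^\circ$. Chan et al. (2014) show that $C(N^{2/3}\varepsilon^{-4/3}+N^{1/2}\varepsilon^{-2})$ observations distinguish equality from total variation distance $\varepsilon$ on $N$ points. Apply this to outcomes binned in cubes of side $h$.

**Level.** By Chebyshev's inequality, Step 1 misses the true shift $\tau$ with probability at most $0.01$. In each round, given the past, $T_1(\tau)$ and the 99 placebos are independent and identically distributed. The true cube is therefore discarded with probability at most $0.01$ per round.

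**Power.** Take $m=\lceil A(N^{2/3}\varepsilon^{-4/3}+\sqrt{N\Lambda}\,\varepsilon^{-2})\rceil$ for a large constant $A$. The test uses a bounded number of batches. With probability $0.98$, every batch has at most $Cm$ points, $V\le C(m\wedge N)$ and $R\le C\log N$. So $n=Cm$ observations suffice. Under $H_1$, Lemma A.1(c) then gives, for both sets of weights and all $\tau$,
$$
S_1(\tau)\ge s_*:=c\,m^2\varepsilon^2/(m\vee N).
$$
The initial number of cubes is $M_0\le C(1+L/\sqrt m)^p$. If $p=1$, then $L/\sqrt m\le CN^{3/4}\varepsilon$, so $\log(2M_0)\le C\Lambda$. If $p\ge2$, then $L\le C\sqrt N$, so $\log(2M_0)\le C(1+N/m)$.

Suppose $m\ge N$. Then $s_*\ge cA\sqrt{N\log(2M_0)}$. By Lemma A.3, the first round discards every cube.

Suppose $m<N$. The choice of $m$ and the bounds on $M_0$ give
$$
s_*^2\ge cA^2\big\{m+m^2\log(2M_0)/N\big\},\qquad m\ge N^{2/3}. \tag{6}
$$
By Lemma A.3, with probability $0.99$ the first round discards every cube with $S_Q>\bar s:=C\sqrt{m\log N}$. If no cube survives, the test rejects. Otherwise each survivor contains a point $\tau_Q$ with $S_1(\tau_Q)\le\bar s$ under the first weights. Condition on the first round.

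Call a site $x$ *bad* if $\nu_x^1(\tau_Q)<\mu_x/2$ for at least half of the $M'$ chosen cubes. Averaging over these cubes gives $\sum_{\rm bad}\mu_x^2/w_x\le8\bar s$. Bad sites therefore contribute at most $8\bar s$ to $V'=\sum_x(\mu_x/w_x')^2$.

For any other site, consider the boxes $x+\tau_Q+[-1,1]^p$. They have bounded overlap, because either $\ell=1$ or $M_0\le C$. Their union thus has treated intensity at least $cM'\mu_x$. Each observation in it adds at least $e^{-2}$ to $w_x'$. Lemma A.1(a) gives
$$
\mathbb E(\mu_x/w_x')^2\le C\min(\mu_x^2,M'^{-2})\le C\mu_x/M'.
$$
With probability $0.99$, therefore, $V'\le C(m/M+m^2/N+\bar s)$, and so
$$
V'\log(2M)\le C\big\{m+m^2\log(2M_0)/N\big\}.
$$
For large $A$, (6) and Lemma A.3 show that the second round discards every survivor. The failure probabilities sum to less than $0.1$.

**Lower bound.** Since $n^*\ge n^\circ$, only the case of $p=1$ and large $\Lambda$ remains. Take $n=\lceil c_1\sqrt{N\Lambda}/\varepsilon^2\rceil$ with $c_1$ small.

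Let $N_1=\lfloor N/12\rfloor$. Put $g_j=\frac2{N_1+1}\sin^2\frac{\pi j}{N_1+1}$ for $1\le j\le N_1$, and $g_j=0$ otherwise. Then
$$
\sum_j\big(\sqrt{g_j}-\sqrt{g_{j-t}}\big)^2\le Ct^2/N^2. \tag{7}
$$
Let $\eta=16\varepsilon$, and let $(\xi_j)$ and $(\xi_j')$ be independent random signs indexed by $\mathbb Z$. Define $P_\xi(j,\sigma)=g_j(1+\eta\sigma\xi_j)/2$ for $\sigma=\pm1$. Place the point $(j,\sigma)$ at $3h(2j+1\{\sigma=1\})$.

The control law is $P_\xi$. Under the alternative, the treated law is $P_{\xi'}$. Under the null, it is $P_\xi$ shifted by $t$ cells, with $t$ uniform on $\{1,\dots,M\}$ and $M=\lfloor cN/\sqrt n\rfloor$.

Fix $\xi$ and a lattice shift. For at least one value of $\xi_j'$, the mass $P_{\xi'}(j,1)$ differs from the shifted control mass by at least $\eta g_j/2$. By Hoeffding's inequality, the total variation distance is at least $\eta/16$, except with probability $e^{-cN}$. Only $CN$ shifts give overlapping supports, so $H_1$ holds with probability $1-o(1)$.

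Give each arm a Poisson$(2n)$ sample. Under the null, replace the treated cell probabilities $g_{j-t}$ by $g_j$, keeping the signs $\xi_{j-t}$. By (7), this changes the law of the data by at most $C\sqrt nM/N\le0.05$ in total variation.

Under the alternative mixture, let $u_j$ and $v_j$ be the posterior means of $\xi_j$ and $\xi_j'$. They are independent and centered. Their second moments are at most the squared Hellinger distance between the two possible laws of a cell, which is at most $Cng_j\eta^2$. Given $t$, the likelihood ratio of the modified null to the alternative mixture is
$$
Z_t=\prod_j(1+u_jv_{j+t}).
$$
For $t\ne t'$, the bipartite graph with edges $(u_j,v_{j+t})$ and $(u_j,v_{j+t'})$ has no cycle. Every nonconstant term in the expansion of $Z_tZ_{t'}$ thus contains some variable exactly once, and $\mathbb EZ_tZ_{t'}=1$. Also $\mathbb EZ_t^2\le\exp(Cn^2\varepsilon^4/N)$.

The chi-squared divergence between the mixtures is therefore at most $M^{-1}e^{Cc_1^2\Lambda}$. For large $\Lambda$ we have $M\ge e^{\Lambda/5}$, so the divergence is at most $e^{-\Lambda/10}$ when $c_1$ is small. No test succeeds. ∎

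### A.3 Proof of Lemma 3.3

From here on, *negligible* means $O(e^{-c\lambda^2})$. A sum of polynomially many negligible terms is negligible.

Let $Z$ and $Z'$ be the two vectors of counts. Put $\delta=\nu-\nu^+$ and $\rho=\nu+\nu^+$. Partition the interval into pieces: each site occupied by $Z$ is a piece, and so is each maximal run of unoccupied sites. A bar denotes averaging within pieces.

By Poisson tail bounds, except with negligible probability, both samples have at most $2m$ points and every subinterval $I$ satisfies $\nu(I)\le\lambda^2(1+Z(I))$. Condition on such a $Z$. On a piece $I$, set $e_x=\lambda^2(1+Z(I))/|I|$. Then
$$
\bar\nu\le e,\qquad\sum_xe_x\le C\lambda^2m,\qquad|\nu_x-\bar\nu_x|\le\lambda^2 .
$$
Extend all vectors by zero outside the interval. Define
$$
\omega_x=\frac mN+e_x+e_{x-1},\qquad
\psi_1(x)=\sum_{y\ge x}(Z_y'-\bar Z_y'),\qquad
\psi_2(x)=\frac{Z_x'-Z_{x-1}'}{\omega_x}.
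$$
The list consists of the upper and lower level sets of $\psi_1$ and $\psi_2$. Both functions are bounded by $N^C$.

It suffices to show that one of them satisfies, for some $\sigma\ge1$,
$$
\sum\psi^2\rho\le\sigma^2,\qquad\sum\psi\delta\ge c\lambda^3\sigma. \tag{8}
$$
To see this, let $\Delta$ be the largest value of $|\sqrt{\nu(A)}-\sqrt{\nu^+(A)}|$ on the list. Then $|\delta(A)|\le\Delta\sqrt{2\rho(A)}$ for listed sets. Integrating over levels and using Markov's inequality gives
$$
\sum\psi\delta\le C\Delta\int_0^{N^C}\min(\sqrt m,\sigma/u)\,du\le C\Delta\sigma\lambda .
$$
So (8) implies $\Delta\ge c\lambda^2$.

Put $D=\sum_x(\nu_x-\bar\nu_x)^2$. There are two cases.

*Case 1: $D\ge\lambda^5\sqrt m$.* Summation by parts gives $\sum\psi_1\delta=\sum_xZ_x'(\nu_x-\bar\nu_x)$. This has mean $D$ and variance at most $\lambda^2D$, so it exceeds $D/2$ with probability $1-o(1)$. Moreover, $|\psi_1|$ is at most the largest count $Z'(I)$ of an unoccupied run. That count is at most $3\lambda^2$, except with negligible probability. Thus (8) holds with $\sigma=5\lambda^2\sqrt m$.

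*Case 2: $D<\lambda^5\sqrt m$.* Since $\rho_x\le\omega_x+|\nu_x-\bar\nu_x|+|\nu_{x-1}-\bar\nu_{x-1}|$ and $\omega_x\ge m/N$,
$$
V_0:=\sum\rho^2/\omega^2\le C(N+\lambda^5N^2m^{-3/2}),\qquad
R_0:=\max\rho/\omega\le1+2\lambda^2N/m .
$$
By Cauchy–Schwarz, $S:=\sum\delta^2/\omega\ge cm\varepsilon^2/\lambda^2$. The sum $\sum\psi_2\delta$ has mean $S$ and variance at most $2R_0S$. The sum $\sum\psi_2^2\rho$ has mean at most $V_0+R_0S$.

The hypothesis on $m$ gives $m^2\varepsilon^4\ge\lambda^{20}N$ and $m^{7/2}\varepsilon^4\ge\lambda^{35}N^2$. Hence $V_0+R_0S=o(S^2/\lambda^6)$. By the inequalities of Markov and Chebyshev, (8) holds with $\sigma=S/\lambda^3$ with probability $1-o(1)$. ∎

### A.4 Proof of the upper bound in Theorem 3.2

Take $m=\lceil\lambda^{10}(\bar n+F)\rceil$ and $n=\lceil C\lambda^2m\rceil$. The data run out with negligible probability.

After the uniform noise is added, a shift by $u$ changes a law by at most $|u|$ in total variation. Rounding the true shifts to $\mathcal G$ therefore changes the law of all the data by at most $0.01$. I may thus assume $\tau_s\in\mathcal G$ under $H_0$.

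By Lemma A.1, except with negligible probability, the weights in every stratum satisfy $R\le\lambda^2$ and the hypothesis of part (c). Condition on such weights. Then $V\le\min(Rm,CNR^2)\le C\lambda^4(m\wedge N)$.

**Alignment.** Fix a stratum, and let $P_d$ be the law of the rescaled, noisy outcome. Let $\mathcal T_d$ be the nonrandom set of $\tau\in\mathcal G$ such that

- $\tau$ is within $2r$ of $\mathbb EY(d)-\mathbb EY(0)$;
- $S_d(\tau)\le\bar S$;
- $\tau$ loses each single duel prescribed in Step 3 with probability below $1/4$.

Except with negligible probability, an alignment leaves no candidate outside $\mathcal T_d$. This follows from Hoeffding's inequality for the first condition, from Lemma A.2 and the median for the second, and from repetition for the third.

If $P_0=P_d-\tau$ with $\tau\in\mathcal G$, then $\tau$ survives, except with negligible probability. Steps 1 and 2 are handled by the same bounds. For Step 3, note that a Poisson count $\Pi$ satisfies $|\sqrt\Pi-\sqrt{\mathbb E\Pi}|\le\lambda$, except with negligible probability.

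Any two members $\tau,\tau'$ of $\mathcal T_d$ satisfy
$$
d_1(P_d-\tau,P_d-\tau')\le\varepsilon/4. \tag{9}
$$
This is clear if $|\tau-\tau'|\le1$, which always holds when $F=N^2$. Otherwise suppose that (9) fails. Both shifted laws lie in $[-5L,5L]$, and the bins of the duel have width at most one, so Lemma 3.3 applies. If neither candidate loses, the square roots of their expected counts differ by at most $6\lambda$ on every listed set, outside a negligible event. So one of them loses with probability $1-o(1)$. This contradicts the definition of $\mathcal T_d$.

**Pooling.** Let $E$ be the event that all $4K$ alignments return a member of their set $\mathcal T_d$. Given $E$, the vectors $U_s,U_s'$ are all independent, and $U_s'$ has the law of $U_s$. By Lemma A.2, $\mathbb E[\langle U_s,U_s'\rangle^2\mid E]\le C\bar S^2$. The statistic in (2) thus has conditional mean $\sum_s\|\mathbb E[U_s\mid E]\|^2$ and conditional variance at most $CK\bar S^2$.

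Under $H_0$, the event $E$ fails with negligible probability. Shifting the aligned arm by a point of $\mathcal G$ shifts both the output and the set $\mathcal T_d$ by that point. Hence $\hat\tau_1-\tau_s$ and $\hat\tau_0$ have the same law given $E$, and the conditional mean is zero. By Chebyshev's inequality, the level is at most $0.01+o(1)$.

Under $H_1$, the test rejects outside $E$, up to a negligible event. So suppose $\Pr(E)>0$, and fix $\tau_d\in\mathcal T_d$. Let $\tilde P_d$ be the law of $Y(d)-\hat\tau_d$ given $E$. By (9) and convexity, $d_1(\tilde P_d,P_d-\tau_d)\le\varepsilon/4$. The added noise moves each outcome by at most one, and the rescaled tolerance is at least $10$. The triangle inequality therefore gives
$$
d_2(\tilde P_0,\tilde P_1)\ge\mathcal V_h(P_{0s},P_{1s})-\varepsilon/2 .
$$
By Lemma A.1(c) and Jensen's inequality, the conditional mean of the statistic is at least
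$$
cKm^2\varepsilon^2/(m\vee N)\ge c\lambda^{10}\sqrt{K(m\wedge N)}=c\lambda^7\sqrt K\,\bar S .
$$
The power is therefore $1-o(1)$.

For $n^\circ$, take zero as the only candidate and keep only Step 2. The same argument works with $m=\lceil\lambda^{10}(\bar n+1)\rceil$. ∎

### A.5 Proof of the lower bound in Theorem 3.2

Lemma A.4 gives the term $\bar n$ for both $n^\circ$ and $n^*$. It remains to prove $n^*\ge\lambda^{-C}F$. I construct two priors for one stratum and use them independently across strata.

**The priors.** Let $\varphi_a$ be the normal density with mean zero and standard deviation $a$. Put
$$
k=\lceil\lambda^2\rceil,\quad L_0=N/\lambda^2,\quad J=L_0/k,\quad\eta=\lambda^7\varepsilon,\quad\beta=\eta m/J,
$$
with $m$ chosen below. For centers $c_j$ and independent random signs $\xi_j$, let
$$
B(y)=\beta\sum_j\xi_j\varphi_k(y-c_j).
$$
The centers and a background $A$ are chosen in one of two ways.

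- *Construction I, for $\varepsilon\le N^{-1/12}$.* Take $m=c\min(\sqrt J/\eta^2,J^2)$. Let $c_j=jk$ for $|j|\le J$, and let $A=m\varphi_{L_0}$.
- *Construction II, for $\varepsilon>N^{-1/12}$.* Take $m=J^{4/7}\eta^{-8/7}\le N^{2/3}$ and $L_1=k\sqrt m$. Let $(c_j)$ and $(c_i')$ be independent Poisson processes with intensities $J\varphi_{L_0}$ and $m\varphi_{L_0}$. Let
$$
A(y)=\beta\sum_j\varphi_k(y-c_j)+\tfrac12\sum_i\varphi_{L_1}(y-c_i').
$$

In both cases $m\ge\lambda^{-C}F$, and $|B|\le A$ for large $N$. Thus $\Theta(y,\sigma)=A(y)+\sigma B(y)$ is an intensity on $\mathbb R\times\{\pm1\}$.

Map $(y,\sigma)$ to the integer $x\in(y-1,y+1]$ with $(-1)^x=\sigma$. In this subsection, write $\bar f(x)=\int_{x-1}^{x+1}f$. The images of $\Theta$, and of $\Theta$ with its signs reversed, are
$$
\Theta^\pm(x)=\bar A(x)\pm(-1)^x\bar B(x).
$$
They have the same total mass. Draw $t\sim\mathrm{Binomial}(k,1/2)$. The control intensity is $\Theta^+$. The treated intensity is $\Theta^+(\cdot-t)$ under the null and $\Theta^-(\cdot-t)$ under the alternative.

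To obtain outcome laws, clip $\Theta^\pm$ to $|x|\le N/10$ before shifting, normalize, and place $x$ at $1/2+3hx$. The expected mass moved by clipping is negligible. The null prior is supported on $H_0$.

Outside a negligible event, the total mass lies between $m/2$ and $Cm$, there are $\asymp J$ centers $c_j$, and every interval of length $k$ contains at most $\lambda^2$ of them. Poisson samples from these intensities then supply $m/4$ observations per arm, again outside a negligible event. It suffices to show that the alternative prior satisfies $H_1$ and that the two Poisson mixtures are negligibly far apart.

**Separation.** Put $\chi(x)=(-1)^xB(x)$ and $q(u)=\int B(y)\bar B(y-u)\,dy$. All the products involved are mixtures of Gaussians of width at least $k/\sqrt2$. Poisson summation therefore gives, for integer $u$ and up to a negligible error,
$$
\sum_x\chi(x)\{\Theta^+(x)-\Theta^-(x-u)\}=q(0)+(-1)^uq(u).
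$$
With $g=\bar\varphi_{\sqrt2k}$,
$$
q(u)=\beta^2\sum_{j,j'}\xi_j\xi_{j'}\,g(c_j-c_{j'}-u).
$$
The function $g$ is positive, even and decreasing in $|u|$, and $g(0)-g(1)\ge ck^{-3}$. The diagonal terms thus contribute at least $c\beta^2Jk^{-3}$ to $q(0)+(-1)^uq(u)$.

The off-diagonal terms form a quadratic polynomial in random signs with standard deviation at most $C\beta^2\sqrt J$. Such polynomials have exponential tails. Outside a negligible event, these terms are therefore at most $\lambda^2\beta^2\sqrt J=o(\beta^2Jk^{-3})$ for all $|u|\le N$.

Since $\max|\chi|\le C\beta\lambda^2/k$, the normalized laws are at total variation distance at least $c\eta/\lambda^6\ge2\varepsilon$ under all these shifts. Larger shifts give disjoint supports after clipping. So $H_1$ holds outside a negligible event.

**Reduction to a complex shift.** Let $\mathbb P_z$ be the joint law, averaged over $\Theta$, of independent Poisson samples with intensities $\Theta(y,\sigma)$ and $\Theta(y-z,\sigma)$. Let $\mathbb P_z^-$ be the same law with the treated signs reversed.

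The map $(y,\sigma)\mapsto(y+t,(-1)^t\sigma)$ adds $t$ to the integer $x$. Before mapping to integers, the difference between the null and alternative mixtures is therefore
$$
2^{-k}\sum_{t=0}^k\binom kt(-1)^t(\mathbb P_t-\mathbb P_t^-). \tag{10}
$$
The Gaussian formulas extend $\mathbb P_z$ to a holomorphic family of complex measures. I show below that its total variation norm is at most $C$ when $|\operatorname{Im}z|\le k$.

Granting this, a $k$th difference is bounded by the largest $k$th derivative. Cauchy's estimate then bounds the norm of (10) by $C2^{-k}k!/k^k$. This is negligible, and remains so after multiplication by $K$.

The real part of $z$ only translates the treated sample. It is thus enough to consider $z=\mathrm iv$ with $|v|\le k$.

**Norm bound for Construction I.** Write $A_z=A(\cdot-z)$, and similarly for $B$. Take as reference two Poisson samples with intensity $A$ on each sign. The second absolute moment of the density of $\mathbb P_z$ is
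$$
\exp\Big(2\int\frac{|A_z-A|^2}A\Big)\ \mathbb E\exp\Big(2\int\frac{BB'+B_z(B_z')^*}A\Big),
$$
where $B'$ uses independent signs $\xi'$ and the star denotes complex conjugation. The first integral equals $m(e^{v^2/L_0^2}-1)\le2m/J^2$.

The second exponent is $\sum\Gamma_{jj'}\xi_j\xi_{j'}'$, with
$$
|\Gamma_{jj'}|\le C\eta^2(m/J)e^{-(j-j')^2/4}.
$$
Hence $\sum|\Gamma_{jj'}|^2\le C\eta^4m^2/J$, which is small by the choice of $m$. Let $G=\operatorname{Re}\Gamma$. Comparing the signs with Gaussian variables bounds the expectation in modulus by $\det(I-G^\top G)^{-1/2}\le2$. The norm bound follows by Cauchy–Schwarz.

**Norm bound for Construction II.** Call the centers $c_j$ *narrow* and the centers $c_i'$ *wide*. Reveal which observations came from a common center, but not the location or type of that center. This can only increase the norm.

The nonempty clusters form a Poisson process with an intensity $\Psi_z$ whose integral does not depend on $z$. The norm of its law is $\exp\mathcal E(\Psi)$, where
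$$
\mathcal E(\Psi)=\int|\Psi_z|-\int\Psi_0 .
$$
The functional $\mathcal E$ is subadditive, so the clusters can be treated in groups.

Consider a cluster with $a$ control and $b$ treated points. Its positions are Gaussian with covariance $\Sigma=L_0^2\mathbf 1\mathbf 1^\top+W^2I$, where $W=k$ for a narrow center and $W=L_1$ for a wide one. Let $e$ indicate the treated coordinates. The shift $\mathrm iv$ multiplies the modulus of the density by $\exp(v^2e^\top\Sigma^{-1}e/2)$. The quadratic form $e^\top\Sigma^{-1}e$ is at most $b/W^2$, and is at most $1/L_0^2$ if $a=0$. The counts $a$ and $b$ are Poisson, with mean $2\beta$ for a narrow center and mean one for a wide center. The contributions to $\mathcal E$ are as follows.

- Clusters with $b=0$ contribute nothing.
- Wide clusters contribute at most $Cmk^2/L_1^2=C$.
- Narrow clusters with $a=0$ contribute at most $CJ\beta k^2/L_0^2\le C$.
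- Narrow clusters with $a,b\ge1$ and $a+b\ge3$ contribute at most $CJ\beta^3=C\eta^3m^3/J^2\le C$.

This leaves the narrow clusters with $a=b=1$. Group them with the wide clusters of the same kind, and write the combined intensity as $\Phi_z=\Phi_z^{\rm n}+\Phi_z^{\rm w}$. Since $|\Phi_z|\le(|\Phi_z|^2/\Phi_0+\Phi_0)/2$ and $\int\Phi_z=\int\Phi_0$,
$$
\mathcal E(\Phi)\le\frac12\int\frac{|\Phi_z-\Phi_0|^2}{\Phi_0}
\le\int\frac{|\Phi_z^{\rm w}-\Phi_0^{\rm w}|^2}{\Phi_0^{\rm w}}+C\int\frac{(\Phi_0^{\rm n})^2}{\Phi_0^{\rm w}} .
$$
The first integral on the right is at most $m(e^{k^2/L_1^2}-1)\le C$.

For the second, use the midpoint and the difference of the two positions as coordinates. Since $k\le L_1\le L_0$,
$$
\Phi_0^{\rm n}/\Phi_0^{\rm w}\le C\,(J\beta^2/m)(L_1/k),\qquad\int\Phi_0^{\rm n}\le4J\beta^2 .
$$
The second integral is therefore at most
$$
C(J\beta^2)^2/\sqrt m=C\eta^4m^{7/2}/J^2=C .
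$$
This proves the norm bound. No test succeeds with $\lfloor m/4\rfloor$ observations per arm in each stratum, and so $n^*\ge\lambda^{-C}F$. ∎
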